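# Stacking Predictive Densities Can Be as Slow as the Worst Matérn Candidate When the Nugget Is Misspecified

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study leave-one-out stacking of conjugate zero-mean Matérn models over a fixed finite grid, under infill sampling of a cube and with noise that satisfies a Poincaré inequality. The known consistency bound for this procedure is governed by the worst candidate. We ask whether the best candidate can take its place. It can for stacking of means, and for stacking of predictive densities under homoscedastic Gaussian noise. It cannot in general.

Suppose that the field is smooth enough for the roughest candidates to be the slowest. If the sites are evenly spread and the nugget variance $\tau^2(s)$ is continuous, positive and nonconstant, the log score gives the single worst candidate the limiting weight $\frac12\{1-(\int\tau^2)^2/\int\tau^4\}$. The stacked mean then converges at that candidate's rate. With uneven sites and a sufficiently rough candidate, the limiting weight can be one. For even sites we prove two further results. Under Gaussian noise, every translation-invariant kernel score except squared error fails in the same way for some nugget variance. Under identically distributed noise with no skewness and positive excess kurtosis, the log score gives an error asymptotic to a multiple of the cube of the worst error, whenever that cube dominates the best error.

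## 1. Introduction

The covariance parameters of a Matérn field are only partly identified by dense sampling of a bounded region (Stein, 1999; Zhang, 2004). Zhang, Tang and Banerjee (2023), henceforth ZTB, avoid estimating them. They fit a conjugate model at each point of a grid and combine the fits by stacking of means (Breiman, 1996) or stacking of predictive densities (Yao et al., 2018). Their Proposition 3.3 shows that any stack is consistent if every candidate is. Its proof bounds the stacked error by a multiple of the sum of the candidates' errors, so it gives the rate of the *worst* candidate.

Since the weights are cross-validated, one expects the rate of the *best* candidate. For squared error, oracle properties are known in linear regression, even with heteroscedastic noise (Hansen and Racine, 2012; Zulj et al., 2024). The justification for stacking predictive densities concerns the score itself (Le and Clarke, 2017; Yao et al., 2018). Yao et al. (2022) describe the weights when the candidate densities are well separated. Infill sampling is the opposite regime: all candidate densities have the same limit, and second-order terms determine the weights.

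We compute these terms and find that the worst-candidate rate cannot be improved for the log score once the nugget variance is allowed to vary. For even sites and a sufficiently smooth field, an arbitrarily small variation makes the log score keep the least accurate model on the grid, with an explicit limiting weight. Stacking of means, applied to the same data, has the best rate.

The closest precedent is Grünwald and van Ommen (2017). They showed by simulation that, under heteroscedasticity, a Bayesian mixture of homoscedastic regressions can have a good log score and a poor mean. Grünwald and Langford (2007) proved a related inconsistency in classification. It is also known that inferior models can receive positive weight in a log-score pool (Geweke and Amisano, 2011), and that linear pooling adds dispersion (Gneiting and Ranjan, 2013). The mechanism below builds on these observations. To our knowledge, the limiting weights, the lower bounds on rates and the characterization of squared error are new.

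Section 2 sets out the model. Section 3 states the results, Section 4 gives examples and Section 5 concludes. The proofs are in the appendices.

## 2. Spatial models and stacking algorithms

### 2.1. Overview

Let $\chi=\{s_1,\dots,s_n\}$ be distinct sites in $\mathcal D=[0,1]^d$, which may change with $n$. We observe
$$y_i=z(s_i)+\varepsilon_i,\qquad \varepsilon_i=\tau(s_i)\xi_i .$$
The field $z$ is centered Gaussian with covariance $K_0=\sigma_0^2R_{\phi_0,\nu_0}$, where
$$R_{\phi,\nu}(s)=\int c_\nu\phi^{2\nu}(\phi^2+|\omega|^2)^{-\nu-d/2}e^{i\omega\cdot s},\qquad R_{\phi,\nu}(0)=1,$$
is the Matérn correlation. Integrals over $\omega\in\mathbb R^d$ are taken against $(2\pi)^{-d}d\omega$, and integrals of functions of $s$ are over $\mathcal D$. Write $t=\tau^2$.

**Assumption 2.1 (Design).** There is a continuous probability density $p>0$ on $\mathcal D$ such that, for every $\eta>0$,
$$\#(\chi\cap J)\Big/\Big(n\int_Jp\Big)\to1$$
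uniformly over axis-parallel cubes $J\subset\mathcal D$ of volume at least $n^{\eta-1}$.

Regular grids satisfy this with $p\equiv1$. Independent draws from $p$ satisfy it almost surely, by Chernoff's inequality and a union bound. We condition on the sites.

**Assumption 2.2 (Nugget).** The function $t$ is continuous and positive, and units are chosen so that $\int tp=1$. The $\xi_i$ are i.i.d. and independent of $z$, with mean zero and variance one. They satisfy a Poincaré inequality $\operatorname{Var}F(\xi)\le C\,\mathbb EF'(\xi)^2$.

The inequality holds for every log-concave law (Bobkov, 1999), including the Gaussian, Laplace and logistic laws.

### 2.2. Conjugate candidate models

The candidates $g=1,\dots,G$ are the points $(\phi_g,\nu_g,\delta_g^2)$ of a fixed finite product grid $G_\phi\times G_\nu\times G_{\delta^2}\subset(0,\infty)^3$. Put $K_g=R_{\phi_g,\nu_g}/\delta_g^2$. We use the same symbol for a covariance function and its matrix on $\chi$. As in Section 3 of ZTB, candidate $g$ is the model
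$$y\mid\sigma^2\sim N\{0,\sigma^2\delta_g^2(K_g+I)\},\qquad\sigma^2\sim\mathrm{IG}(a_\sigma,b_\sigma).$$
Let $\hat z_g(s)$ be its posterior mean of $z(s)$. Let $q_{g,i}$ be its predictive density for $y_i$ given the other observations, and let $\hat y_{g,i}$ be the mean of $q_{g,i}$.

### 2.3. Stacking algorithms

Weights $w$ range over the probability simplex, and ties are broken in any measurable way.

**Stacking of means** minimizes $\sum_i(y_i-\sum_gw_g\hat y_{g,i})^2$.

**Stacking of predictive densities** maximizes $\sum_i\log\sum_gw_gq_{g,i}(y_i)$.

**Stacking with a kernel score** (Gneiting and Raftery, 2007) minimizes
$$\sum_i\Big\{\mathbb E\psi(X_i-y_i)-\tfrac12\mathbb E\psi(X_i-X_i')\Big\},\qquad \psi(x)=\int_{[0,\infty)}\frac{1-\cos rx}{r^2}\,\Lambda(dr).\tag{2.1}$$
The expectations are over independent draws $X_i,X_i'$ from $\sum_gw_gq_{g,i}$. The measure $\Lambda\ne0$ satisfies $\int(1+r^2)^{-1}\Lambda(dr)<\infty$, and the integrand equals $x^2/2$ at $r=0$. By the Lévy–Khintchine formula, this covers all continuous translation-invariant kernel scores. A point mass at zero gives stacking of means. Lebesgue measure gives a multiple of the continuous ranked probability score (CRPS).

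## 3. Theoretical results

Fix an interior point $s_0$ of $\mathcal D$. For data-dependent weights $\hat w$, define
$$E_n^g=\mathbb E\{\hat z_g(s_0)-z(s_0)\}^2,\qquad E_n(\hat w)=\mathbb E\Big\{\sum_g\hat w_g\hat z_g(s_0)-z(s_0)\Big\}^2 .$$
The mean squared error for a new observation at $s_0$ is $t(s_0)+E_n(\hat w)$. The bound of ZTB is $E_n(\hat w)\le G\sum_gE_n^g$. Set
$$\rho_g=n^{-2\min(\nu_g,\nu_0)/(2\nu_g+d)} .$$

### 3.1. When the best candidate sets the rate

**Theorem 3.1 (Benchmark).** *Let Assumptions 2.1 and 2.2 hold.*

1. *For every $g$, the ratio $E_n^g/\rho_g$ has a finite positive limit.*
2. *Stacking of means satisfies $E_n(\hat w)=O(\min_gE_n^g)$.*
3. *If $t\equiv1$ and $\xi$ is Gaussian, so does stacking of predictive densities.*

*Proof.* See Appendix C.1. ∎

The first part has the form familiar from equivalent-kernel calculations (Silverman, 1984). Wang and Jing (2022) give related upper bounds. The theorem serves here as the standard of comparison for the lower bounds.

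### 3.2. A spatially varying nugget

Let $\underline\nu=\min G_\nu$, $\bar\nu=\max G_\nu$ and $\gamma=2\underline\nu/(2\underline\nu+d)$.

**Assumption 3.2 (The roughest candidates are the slowest).** We have $\underline\nu<\bar\nu$ and $\nu_0>\underline\nu\,(2\bar\nu+d)/(2\underline\nu+d)$.

This implies $\nu_0>\underline\nu$. When $\underline\nu<\bar\nu$, it holds for all $\nu_0\ge\bar\nu$. We give the label $g=1$ to the corner $(\max G_\phi,\underline\nu,\min G_{\delta^2})$ of the grid.

**Theorem 3.3 (The log score keeps the worst candidate).** *Let Assumptions 2.1, 2.2 and 3.2 hold. Then $E_n^1=\max_gE_n^g\asymp n^{-\gamma}$ for large $n$. Define*
$$A=\int(t-1)(t+\gamma^{-1})p^{1-\gamma},\qquad B=\int t^2p^{1-\gamma},\qquad w_*=\min\Big\{1,\frac{A_+}{2B}\Big\}.$$
*For stacking of predictive densities, $\hat w_1\to w_*$ in probability. The weights of the other candidates of smoothness $\underline\nu$ tend to zero in probability, and*
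$$\frac{E_n(\hat w)}{\max_gE_n^g}\longrightarrow w_*^2 .$$
*If $p\equiv1$, then $w_*=\frac12(1-1/\int t^2)$, which is positive unless $t$ is constant.*

*Proof.* See Appendix C.2. ∎

Informally, for even sites every candidate reports almost the same predictive variance everywhere. The mixture can be wider only where the candidates disagree. The error of the roughest candidate consists mainly of nearby noise, so that candidate disagrees most with the others where the nugget is largest. The log score therefore uses its error as a local estimate of the noise variance. For small $w_1$, the gain is linear in $w_1$ and the damage to the mean is quadratic.

A lower bound for the average error holds without Assumption 3.2.

**Proposition 3.4 (Arbitrary smoothness).** *Let Assumptions 2.1 and 2.2 hold with $p\equiv1$ and $t$ nonconstant. For every $\nu_0>0$ and every grid there is $c>0$ such that stacking of predictive densities satisfies*
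$$\mathbb P\Big[\frac1n\sum_i\Big\{\sum_g\hat w_g\hat y_{g,i}-z(s_i)\Big\}^2\ge cn^{-\gamma}\Big]\to1 .$$

*Proof.* See Appendix C.3. ∎

### 3.3. Other scoring rules

**Theorem 3.5 (Kernel scores).** *Let Assumptions 2.1, 2.2 and 3.2 hold with $p\equiv1$ and $\xi$ Gaussian. Put*
$$\Theta(v)=\int e^{-vr^2/2}\Lambda(dr),\qquad w_\Lambda=\frac12\Big(1-\int t\,\frac{\Theta(1+t)}{\Theta(2)}\Big)_+ .$$
*The minimizer of (2.1) satisfies $\hat w_1\to w_\Lambda$ in probability and $E_n(\hat w)/\max_gE_n^g\to w_\Lambda^2$. For the CRPS, $w_\Lambda>0$ for every nonconstant $t$. For any $\Lambda$ not concentrated at zero, $w_\Lambda>0$ for some $t$.*

*Proof.* See Appendix C.4. ∎

In this setting, squared error is thus the only score of the form (2.1) that attains the best candidate's rate for every nugget variance.

### 3.4. A stationary non-Gaussian nugget

**Theorem 3.6 (Odd powers of the worst error).** *Let Assumptions 2.1, 2.2 and 3.2 hold with $p\equiv1$ and $t\equiv1$. Suppose that, for some $j\ge2$, the cumulants of $\xi$ of orders $3,\dots,2j-1$ vanish and the cumulant of order $2j$ is $\kappa>0$. Put $\kappa'=\kappa/(2^jj!)$. Stacking of predictive densities satisfies*
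$$E_n(\hat w)=O\{\min_gE_n^g+(E_n^1)^{2j-1}\}.$$
*If $\min_gE_n^g=o\{(E_n^1)^{2j-1}\}$, then*
$$\frac{\hat w_1}{(E_n^1)^{j-1}}\to\kappa'\ \text{ in probability},\qquad \frac{E_n(\hat w)}{(E_n^1)^{2j-1}}\to\kappa'^2 .$$

*Proof.* See Appendix C.5. ∎

In the last case the weight of the worst candidate vanishes, but too slowly for the stack to attain the best rate.

## 4. Examples

**The grid of ZTB.** Their simulations use $d=2$, uniform sites and 64 candidates with $G_\nu=\{0.5,1,1.5,1.75\}$. Assumption 3.2 then reads $\nu_0>11/12$. For any nonconstant nugget variance, stacking of predictive densities has error of exact order $n^{-1/3}$. Stacking of means has error $O(n^{-1/2})$ if $\nu_0=1$, and $O(n^{-7/11})$ if $\nu_0\ge1.75$. This holds even if the true $(\phi_0,\nu_0)$ is on the grid. The constant $w_*^2$ is small under mild heteroscedasticity, so the difference may then require large samples to appear.

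**All the weight on the worst candidate.** Let Assumption 3.2 hold with $\underline\nu<d/10$, so that $\gamma<1/6$. Spread design mass $2/3$ evenly over a cube of volume $\epsilon$, on which $t=1/2$. Spread the remaining mass evenly over its complement, on which $t=2$. Then $\int tp=1$. The small cube contributes $O(\epsilon^\gamma)$ to $A$ and $B$, so
$$\frac A{2B}\to\frac{2+\gamma^{-1}}8>1\qquad(\epsilon\to0).$$
Fix a small $\epsilon$ and approximate $p$ and $t$ by continuous functions, keeping $A>2B$. Theorem 3.3 gives $\hat w_1\to1$ and $E_n(\hat w)\sim\max_gE_n^g$.

**Laplace noise.** Take $d=2$, $p\equiv t\equiv1$, $G_\nu=\{1/4,2\}$ and $\nu_0=2$. Laplace noise has $j=2$ and $\kappa=3$. Stacking of predictive densities has error asymptotic to $\frac9{64}(E_n^1)^3\asymp n^{-3/5}$, while stacking of means has error $O(n^{-2/3})$.

## 5. Conclusion and future work

The worst-candidate bound of ZTB improves to a best-candidate bound for stacking of means. For stacking of predictive densities, the improvement holds under homoscedastic Gaussian noise and can fail under arbitrarily small departures from it. If the latent surface is the target and the noise model is in doubt, these results favor stacking of means.

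Like the main theorems of ZTB, ours concern leave-one-out weights in the model without trend. We have not treated $K$-fold weights, covariates or growing grids, or found the limiting weights when the smoothest candidates are the slowest.

## Appendix A. The kriging weights

Assumptions 2.1 and 2.2 are in force throughout, and $n$ is large. For $g=0,1,\dots,G$, write the spectral density of $K_g$ as
$$f_g=\theta_g(\phi_g^2+|\omega|^2)^{-\alpha_g/2},\qquad\alpha_g=2\nu_g+d.$$
For a candidate, $\theta_g=c_{\nu_g}\phi_g^{2\nu_g}/\delta_g^2$, and we set $h_g=n^{-1/\alpha_g}$. We drop the index when only one candidate is involved. Thus
$$nh^d=h^{-2\nu},\qquad\rho=h^{2\min(\nu,\nu_0)},\qquad n\rho h^d\ge1.$$

A *training set* is $\chi$, or $\chi$ with one site removed. The posterior mean at $s$ from a training set is $\sum_k\lambda_ky_k$, where $\lambda$ minimizes
$$\int f|1-\hat\lambda|^2+|\lambda|^2,\qquad\hat\lambda(\omega)=\sum_k\lambda_ke^{-i\omega\cdot(s_k-s)}.\tag{A.1}$$
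Call the minimum $\ell(s)$. The errors $e(s)=\sum_k\lambda_ky_k-z(s)$ of two candidates satisfy
$$\mathbb Ee_ge_{g'}=\sum_kt(s_k)\lambda_{g,k}\lambda_{g',k}+\int f_0(1-\hat\lambda_g)\overline{(1-\hat\lambda_{g'})}.\tag{A.2}$$
Put $P=(K+I)^{-1}$.

**Lemma A.1.** *The following bounds hold uniformly over $s\in\mathcal D$ and training sets.*

1. *$|\lambda|^2\le\ell(s)\le Ch^{2\nu}$.*
2. *$\mathbb Ee(s)^2\le C\rho$. For fixed $T\ge1$ and large $n$, $\int_{|\omega|>T/h}f_0|1-\hat\lambda|^2\le C(h/T)^{2\nu_0}$, with $C$ independent of $T$.*
3. *$K_0\preceq Cn\rho h^d(K+I)$.*
4. *$\operatorname{tr}(PK_0)=O(n\rho)$, and $\operatorname{tr}(PK_0)=o(n\rho)$ if $\nu<\nu_0$.*

*Proof.* (1) Take a cube $J\subset\mathcal D$ of side $h$ containing $s$. It holds $N\asymp nh^d$ training sites. Their rescaled empirical law tends to the uniform law, uniformly in $J$. Hence least squares polynomial regression on $J$, of a fixed degree $k_0\ge\nu$, has weights $|\lambda_k'|\le C/N$ at $s$. These weights reproduce polynomials, so Taylor's theorem gives $|1-\hat\lambda'|\le C\min\{1,(h|\omega|)^{k_0+1}\}$. Inserting $\lambda'$ into (A.1) proves the bound.

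(2), (3) Let $b=h/T$. On $|\omega|>1/b$ we have $f_0\le C(b^{-2}+|\omega|^2)^{-\alpha_0/2}$. This is the spectral density of $C'b^{2\nu_0}R_{1,\nu_0}(\cdot/b)$, a kernel that decays exponentially on the scale $b$. Every cube of side $b$ holds at most $Cnb^d$ sites, so the matrix of this kernel has row sums at most $Cnb^{\alpha_0}$. Therefore, for every vector $c$,
$$\int_{|\omega|>1/b}f_0\Big|\sum_kc_ke^{-i\omega\cdot s_k}\Big|^2\le Cnb^{\alpha_0}|c|^2.\tag{A.3}$$
Together with part 1 and $\int_{|\omega|>1/b}f_0\le Cb^{2\nu_0}$, this proves the tail bound. On $|\omega|\le1/h$ we have $f_0/f\le C\rho h^{-2\nu}=Cn\rho h^d$. Combining this with part 1 and the tail bound for $T=1$ gives $\mathbb Ee^2\le C\rho$. Combining it with (A.3) for $T=1$ gives part 3.

(4) Let $\mathbf e_\omega=(e^{i\omega\cdot s_k})_k$, so that $\operatorname{tr}(PK_0)=\int f_0\,\mathbf e_\omega^*P\mathbf e_\omega$. The quantity $\mathbf e_\omega^*K^{-1}\mathbf e_\omega$ is the least value of $\int|\hat F|^2/f$ over functions $F$ that interpolate $\mathbf e_\omega$. Take $F(s)=e^{i\omega\cdot s}$ times a fixed smooth cutoff equal to one on $\mathcal D$. This bounds the quantity by $C(1+|\omega|)^\alpha$. Since $P\preceq I$ and $P\preceq K^{-1}$,
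$$n^{-1}\operatorname{tr}(PK_0)\le C\int f_0\min\{1,h(1+|\omega|)\}^\alpha .$$
This is $O(h^{2\nu_0})$ if $\nu\ge\nu_0$. Otherwise it is $O(h^\beta)$ for any $\beta$ with $2\nu<\beta<\min(\alpha,2\nu_0)$. ∎

Define
$$m_g(s,\omega)=\frac{p(s)\theta_g}{p(s)\theta_g+|\omega|^{\alpha_g}},\qquad L_g(s)=\frac{1\{\nu_g\le\nu_0\}}{p(s)}\int m_g .$$
Set $C_{gg'}=0$ if $\nu_g\ne\nu_{g'}$. Otherwise set
$$C_{gg'}(s)=1\{\nu_g\le\nu_0\}\frac{t(s)}{p(s)}\int m_gm_{g'}+1\{\nu_g\ge\nu_0\}\,\theta_0\int\frac{(1-m_g)(1-m_{g'})}{|\omega|^{\alpha_0}} .$$
The integrals are over $\omega$. The functions $C_{gg'}$ are continuous and nonnegative, and $C_{gg}>0$.

**Lemma A.2.** *Let $s^{(n)}$ tend to an interior point $s$. At $s^{(n)}$, for any sequence of training sets,*
$$\ell_g/\rho_g\to L_g(s),\qquad\mathbb Ee_ge_{g'}/\sqrt{\rho_g\rho_{g'}}\to C_{gg'}(s).$$
*All moments of $e_g/\sqrt{\rho_g}$ tend to those of $N(0,C_{gg}(s))$.*

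*Proof. Step 1: rescaling.* Put $x_k=(s_k-s^{(n)})/h$ and $\mu_n=h^{2\nu}\sum_k\delta_{x_k}$. By Assumption 2.1, $\mu_n\to p(s)\,dx$ vaguely. Let
$$U_n(x)=h^{-2\nu}\Big\{K(hx)-\sum_k\lambda_kK(hx-hx_k)\Big\}.$$
The kriging equations give $U_n(x_k)=h^{-2\nu}\lambda_k$ and $U_n(0)=h^{-2\nu}\ell$. The expression in braces is a conditional covariance whose variance function is $\ell(\cdot)$. Cauchy–Schwarz and Lemma A.1(1) therefore give $|U_n|\le C$ on $(\mathcal D-s^{(n)})/h$. In particular, $\max_k|\lambda_k|\le Ch^{2\nu}$.

Let $a_n=\theta^{-1}(h^2\phi^2+|\omega|^2)^{\alpha/2}$ and $a=\theta^{-1}|\omega|^\alpha$. Define Hilbert norms on $H^{\alpha/2}(\mathbb R^d)$ by
$$\|V\|_n^2=\int a_n|\hat V|^2+\int V^2d\mu_n,\qquad\|V\|_*^2=\int\{a+p(s)\}|\hat V|^2 .$$
Since $a_n\hat U_n=1-\hat\lambda(\cdot/h)$, we have $\langle V,U_n\rangle_n=V(0)$. Likewise $\langle V,U\rangle_*=V(0)$ for the function $U$ with $\hat U=m/p(s)$.

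*Step 2: convergence.* We have $\|U_n\|_n^2=U_n(0)\le C$. Choose $\pi\in C_c^\infty$ with $|1-\hat\pi|\le C\min(1,|\omega|^{\alpha/2})$. Then $U_n-U_n*\pi$ is bounded in $H^{\alpha/2}$, and so is equicontinuous, because $\alpha>d$. The gradients of $U_n*\pi$ are locally bounded. Hence every subsequence of $(U_n)$ has a further subsequence that converges locally uniformly, to a limit $W$ say.

For an integer $k>\alpha/2$, the integral $\int a|\hat V|^2$ is a constant multiple of $\iint|\nabla_r^kV(x)|^2|r|^{-d-\alpha}\,dr\,dx$, where $\nabla_r^k$ is the $k$th difference with step $r$. Fatou's lemma and vague convergence give $W\in H^{\alpha/2}$ and
$$\|W\|_*^2\le\liminf\|U_n\|_n^2=W(0)\le\|W\|_*\|U\|_* .$$
Thus $\limsup U_n(0)\le\|U\|_*^2=U(0)$. For $V\in C_c^\infty$ we have $\|V\|_n\to\|V\|_*$, so
$$0\le\|U_n-V\|_n^2=U_n(0)-U(0)+\|U-V\|_*^2+o(1).$$
Since $C_c^\infty$ is dense, it follows that
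$$U_n(0)\to U(0),\qquad\|U_n-V\|_n\to\|U-V\|_*\quad(V\in C_c^\infty).\tag{A.4}$$
The first limit proves the claim about $\ell_g$.

*Step 3: the sum in (A.2).* By (A.4), the vector $h^{-\nu}\lambda$ is approximated in Euclidean norm, as closely as we wish, by $(h^\nu V(x_k))_k$ with $V\in C_c^\infty$ close to $U$. If $\nu_g=\nu_{g'}$, the sum divided by $h^{2\nu}$ therefore tends to
$$t(s)p(s)\int U_gU_{g'}\,dx=\frac{t(s)}{p(s)}\int m_gm_{g'}.$$
An approximating vector has $O(h^{-2\nu})$ nonzero entries, each of size $O(h^\nu)$. If $\nu_g\ne\nu_{g'}$, the two values of $h^\nu$ are different powers of $n$. The inner product of the two approximating vectors then tends to zero, so the sum is $o(\sqrt{\rho_g\rho_{g'}})$.

*Step 4: the integral in (A.2).* Put
$$\beta_n=\{\rho^{-1}h^{-d}f_0(\cdot/h)\}^{1/2}\{1-\hat\lambda(\cdot/h)\}=\{\rho^{-1}h^{2\nu}(f_0/f)(\cdot/h)\}^{1/2}a_n^{1/2}\hat U_n .$$
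By (A.4), $a_n^{1/2}\hat U_n\to a^{1/2}\hat U$ in $L^2$. The last expression in braces is uniformly bounded on bounded sets, and it tends almost everywhere to $1\{\nu\ge\nu_0\}\theta_0|\omega|^{-\alpha_0}a$. Lemma A.1(2) controls the tails of $\beta_n$. Hence
$$\beta_n\to1\{\nu\ge\nu_0\}\,\theta_0^{1/2}|\omega|^{-\alpha_0/2}(1-m)\quad\text{in }L^2 .$$
The integral in (A.2), divided by $\sqrt{\rho_g\rho_{g'}}$, is the inner product of $h_g^{d/2}\beta_{g,n}(h_g\,\cdot)$ and $h_{g'}^{d/2}\beta_{g',n}(h_{g'}\,\cdot)$. For equal smoothness this has the stated limit. For unequal smoothness it tends to zero, because the ratio of the dilations tends to zero or infinity.

Finally, for $k\ge3$, the $k$th cumulant of $e/\sqrt\rho$ is $O\{(\max_l|\lambda_l|/\sqrt\rho)^{k-2}\}=o(1)$. This gives the convergence of moments. ∎

## Appendix B. Expansion of the stacking criteria

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-q})$ for every $q$. We use two pieces of notation, the first borrowed from random matrix theory:

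- $X\prec b$, or $X=O_\prec(b)$, means that $|X|\le n^\eta b$ w.o.p. for every $\eta>0$.
- $X=\tilde o(b)$ means that $|X|\le\eta b$ w.o.p. for every $\eta>0$.

Such bounds are meant to hold simultaneously for all sites and all weights.

Write $z=K_0^{1/2}\zeta$ on $\chi$, with $\zeta$ standard Gaussian. The Poincaré inequality tensorizes. For a $C^1$ function $F$ of $(\zeta,\xi)$ such that $F$ and $\nabla F$ have polynomial growth, it gives the standard dimension-free bound
$$\|F-\mathbb EF\|_{L^q}\le C_q\big\||\nabla F|\big\|_{L^q},\qquad q=2,4,8,\dots\tag{B.1}$$
To see this, apply the inequality to $|F-\mathbb EF|^{q/2}$, use Hölder's inequality, and induct on $q$. In particular, the $L^q$ norm of a linear function, scalar or vector, is at most $C_q$ times its $L^2$ norm.

Let $e_{g,i}=\hat y_{g,i}-z(s_i)$, and let $\ell_{g,i}$ be the minimum of (A.1) at $s_i$ with $s_i$ removed. The vector $(e_{g,i})_g$ is independent of $\varepsilon_i$, and $\|e_{g,i}\|_{L^q}\le C_q\sqrt{\rho_g}$. Block inversion gives
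$$P_{ii}=\frac1{1+\ell_i},\qquad e=S\varepsilon-(I-S)z,\qquad S=I-\operatorname{diag}(1+\ell_i)P.$$
The rows of $S$ are the leave-one-out weights. By Lemma A.1,
$$\|S\|_{\rm op}\le C,\qquad\|S\|_F^2\le Cn\rho,\qquad\|(I-S)K_0^{1/2}\|_{\rm op}^2\le Cn\rho h^d.\tag{B.2}$$

Define $v_n=n^{-1}\sum_it(s_i)$, which tends to one, and
$$\hat v=\frac{|\varepsilon|^2}n,\qquad Q_g=\frac{y^\top P_gy}n,\qquad\Delta_{g,i}=(1+\ell_{g,i})Q_g-v_n,\qquad\Delta^\circ_{g,i}=(1+\ell_{g,i})Q_g-\hat v .$$
The density $q_{g,i}$ is Student with $2a_\sigma+n-1$ degrees of freedom, location $\hat y_{g,i}$ and squared scale
$$\frac{(1+\ell_{g,i})(2b_\sigma\delta_g^2+nQ_g)-(\varepsilon_i-e_{g,i})^2}{2a_\sigma+n-1}=v_n+\Delta_{g,i}+O_\prec(n^{-1}).\tag{B.3}$$

*Remark.* The closed form derived in the appendix of ZTB omits the variance of $z(s_i)$ given $z$ at the other sites. The proof of Lemma A.1(1), applied to smaller cubes, shows that this variance is $O(n^{-2\nu_g/d+\eta})$ for every $\eta>0$. Omitting it changes $\ell_{g,i}$ in $\Delta_{g,i}$ and $\Delta^\circ_{g,i}$ by a deterministic $o(\rho_g)$, which affects none of the arguments below.

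The limits in Lemma A.2 are uniform on compact subsets of the interior, and the quantities involved are bounded on $\mathcal D$. Their averages over the sites therefore converge to integrals against $p$. We use this without further comment.

**Lemma B.1.** *Let $H$ be a $C^1$ function, possibly depending on $n$, with $|H|+|H'|$ bounded by a fixed polynomial. Let the $c_i$ be deterministic and bounded, and let $a,a',b\ge0$ be integers.*

1. *The average $n^{-1}\sum_ic_iH(\varepsilon_i)e_{g,i}^ae_{g',i}^{a'}$ differs from its mean by $\tilde o(\rho_g^{a/2}\rho_{g'}^{a'/2})$.*
2. *$Q_g-\hat v\prec\rho_g$. If $\nu_g<\nu_0$, then $Q_g-\hat v=-\rho_g\int tL_gp+\tilde o(\rho_g)$.*
3. *If $a+b\ge1$, then $n^{-1}\sum_i\{H(\varepsilon_i)-\mathbb EH(\varepsilon_i)\}e_{g,i}^a\Delta_{g,i}^b\prec\sqrt{\rho_g/n}$.*

*Proof.* (1) By (B.2), the map $(\zeta,\xi)\mapsto e_g/\sqrt{\rho_g}$ has operator norm $O(\sqrt{nh_g^d})$. The gradient of the normalized average thus has $L^q$ norm $O(n^{-1/2}+h_g^{d/2}+h_{g'}^{d/2})$. Apply (B.1) and Markov's inequality.

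(2) We have
$$\mathbb E(Q-\hat v)=\frac1n\operatorname{tr}(PK_0)-\frac1n\sum_i\frac{t(s_i)\ell_i}{1+\ell_i}.$$
Lemmas A.1 and A.2 give both claims for this mean. It remains to bound the fluctuation.

The gradient in $\varepsilon$ is $2(Py-\varepsilon)/n$, and $(Py-\varepsilon)_i=-(e_i+\ell_i\varepsilon_i)/(1+\ell_i)$. Its $L^q$ norm is $O(\sqrt{\rho/n})$. The gradient in $\zeta$ is $2K_0^{1/2}Py/n$. Since $\operatorname{Cov}(y)\preceq Cn\rho h^dP^{-1}$,
$$\mathbb E|K_0^{1/2}Py|^2\le Cn\rho h^d\operatorname{tr}(PK_0)\le Cn^2\rho^2h^d .$$
By (B.1), the fluctuation is $O_\prec(\rho h^{d/2})$. This proves part 2. As $\hat v-v_n\prec n^{-1/2}$, it also gives
$$\Delta^\circ_{g,i}\prec\rho_g,\qquad\Delta_{g,i}\prec\rho_g+n^{-1/2}\le2\sqrt{\rho_g}.\tag{B.4}$$

(3) Write $\bar H_i=H(\varepsilon_i)-\mathbb EH(\varepsilon_i)$. Expand the $b$th power of $\Delta_i=v_n\ell_i+(1+\ell_i)(Q-v_n)$, and take the powers of $Q-v_n$ outside the sum. Both $\ell_i$ and $Q-v_n$ are $O_\prec(\sqrt\rho)$. It therefore suffices to show that
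$$F=n^{-1}\sum_ic_i\bar H_ie_i^a$$
is $O_\prec(n^{-1/2})$ for $a=0$ and $O_\prec(\sqrt{\rho/n})$ for $a\ge1$. The first bound is immediate from (B.1).

For $a\ge1$ we have $\mathbb E(F\mid z)=0$ and
$$n\nabla_\varepsilon F=(c_iH'(\varepsilon_i)e_i^a)_i+aS^\top(c_i\bar H_ie_i^{a-1})_i .$$
The first vector has $L^q$ norm $O(\sqrt{n\rho})$. For $a\ge2$ so does the second, by the operator bound on $S$. For $a=1$, the second vector is linear in the independent centered variables $\bar H_i$. Applying (B.1) to each coordinate bounds its $L^q$ norm by $C_q\|S\|_F=O(\sqrt{n\rho})$. Now apply (B.1) to $F$ conditionally on $z$. ∎

For weights $w$, put $x_g=w_g\sqrt{\rho_g}$ and $e_{w,i}=\sum_gw_ge_{g,i}$. Let $\Sigma^k_{gg'}=\int t^kC_{gg'}p$ for $k=0,1$. Lemma B.1(1) gives
$$\frac1n\sum_i\varepsilon_i^{2k}e_{w,i}^2=x^\top\Sigma^kx+\tilde o(|x|^2),\qquad x^\top\Sigma^kx\asymp|x|^2.\tag{B.5}$$
The second relation holds because $x\ge0$ and $\Sigma^k$ has nonnegative entries and a positive diagonal. Let $\rho_{\min}=\min_g\rho_g$. Then $|x|^2\ge\rho_{\min}/G$, and $n\rho_{\min}$ is a positive power of $n$. Hence
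$$\sum_gw_g\,O_\prec(\sqrt{\rho_g/n})=\tilde o(|x|^2).\tag{B.6}$$

Let $\varphi$ be the $N(0,v_n)$ density, and let $H_k=(-1)^k\varphi^{(k)}/\varphi$ be its Hermite polynomials. Stacking of predictive densities maximizes
$$\mathcal L(w)=\frac1n\sum_i\log\Big(1+\sum_gw_gu_{g,i}\Big),\qquad u_{g,i}=\frac{q_{g,i}(y_i)}{\varphi(\varepsilon_i)}-1 .$$

**Lemma B.2.** *Let $\bar u_g=n^{-1}\sum_iu_{g,i}$. For a sufficiently large fixed integer $k_1$,*
$$\mathcal L(w)=\sum_gw_g\bar u_g-\tfrac12x^\top\Sigma^1x+\tilde o(|x|^2),\tag{B.7}$$
$$\bar u_g=\sum_{1\le a+b\le k_1}\frac1{a!\,b!\,2^b}\,\frac1n\sum_i\{\mathbb EH_{a+2b}(\varepsilon_i)\}\,e_{g,i}^a\Delta_{g,i}^b+O_\prec(\sqrt{\rho_g/n}).\tag{B.8}$$

*Proof.* We have $\varepsilon_i\prec1$ and $e_{g,i},\Delta_{g,i}\prec\sqrt{\rho_g}$. By (B.3) and Stirling's formula, $q_{g,i}(y_i)$ equals the $N(e_{g,i},v_n+\Delta_{g,i})$ density at $\varepsilon_i$, times $1+O_\prec(n^{-1})$. Expand this density in its mean and variance. By the heat equation,
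$$u_{g,i}=\sum_{1\le a+b\le k_1}\frac{H_{a+2b}(\varepsilon_i)e_{g,i}^a\Delta_{g,i}^b}{a!\,b!\,2^b}+O_\prec(n^{-1}).$$
Indeed, at intermediate parameter values the ratio of the density to $\varphi(\varepsilon_i)$ is bounded w.o.p. The Taylor remainder is thus $O_\prec(\rho_g^{(k_1+1)/2})$, which is $O_\prec(n^{-1})$ for large $k_1$. Lemma B.1(3) now gives (B.8).

The expansion and (B.4) also give $u_{g,i}=\varepsilon_ie_{g,i}/v_n+\tilde o(\sqrt{\rho_g})$ and $u_{g,i}=\tilde o(1)$. Then (B.7) follows from $\log(1+u)=u-\frac12u^2\{1+O(u)\}$ and (B.5). ∎

Let $\mathcal R=\{g:\nu_g=\underline\nu\}$. For $g\in\mathcal R$, put $M_g(\omega)=\theta_g/(\theta_g+|\omega|^{\alpha_1})$. Norms and inner products of these functions are in $L^2$. Candidate 1 uniquely maximizes $\theta_g$ over $\mathcal R$, so $0<M_g<M_1$ almost everywhere for $g\ne1$.

Since $\int M_g\propto\theta_g^{1-\gamma}$ and $\theta_g\,\partial M_g/\partial\theta_g=M_g(1-M_g)$, we have $\|M_g\|^2=\gamma\int M_g$. If $\nu_0>\underline\nu$, a change of variables therefore gives
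$$C_{gg'}=tp^{-\gamma}\langle M_g,M_{g'}\rangle,\qquad L_g=\gamma^{-1}p^{-\gamma}\|M_g\|^2\qquad(g,g'\in\mathcal R).\tag{B.9}$$
If also $p\equiv1$, then $L_g$ is constant, and Lemma B.1(2) gives $\Delta^\circ_{g,i}/\rho_1=\ell_{g,i}/\rho_1-L_g+\tilde o(1)$. In that case
$$n^{-1}\sum_i|\Delta^\circ_{g,i}|^k=\tilde o(\rho_1^k)\qquad(g\in\mathcal R,\ k\ge1).\tag{B.10}$$

**Lemma B.3.** *Let $j\ge1$, $a\in\mathbb R$ and $b>0$. The function*
$$a\sum_{g\in\mathcal R}c_g\|M_g\|^{2j}-b\Big\|\sum_{g\in\mathcal R}c_gM_g\Big\|^2$$
*has a unique maximizer over $c\ge0$. It has $c_1=a_+\|M_1\|^{2j-2}/(2b)$, and its other coordinates vanish. Under the further constraint $\sum c_g\le1$, the same holds with $c_1$ truncated at one.*

*Proof.* The case $a\le0$ is clear. For $a>0$, replace $c$ by the vector supported on candidate 1 with entry $\langle\sum c_gM_g,M_1\rangle/\|M_1\|^2$. This entry is at most $\sum c_g$. By Cauchy–Schwarz, the squared norm does not increase. The linear term increases strictly unless $c$ was already supported on candidate 1, because
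$$\|M_g\|^{2j}<\|M_1\|^{2j-2}\langle M_g,M_1\rangle\qquad(g\ne1).$$
It remains to maximize a concave quadratic in $c_1$. ∎

## Appendix C. Proofs of the main results

The stacked error at $s_0$ is $\sum_g\hat x_g\,e_g(s_0)/\sqrt{\rho_g}$. The normalized errors have bounded moments and the weights are bounded, so exceptional events contribute negligibly. For any $r_n\ge n^{-1/2}$, we thus have two implications:
$$|\hat x|\le Cr_n\ \text{w.o.p.}\quad\Longrightarrow\quad E_n(\hat w)=O(r_n^2),\tag{C.1}$$
$$\hat x/r_n=(c,0,\dots,0)+\tilde o(1)\quad\Longrightarrow\quad E_n(\hat w)=r_n^2\{c^2C_{11}(s_0)+o(1)\}.\tag{C.2}$$

### C.1. Proof of Theorem 3.1

Part 1 follows from Lemma A.2, and the limit is $C_{gg}(s_0)$.

For part 2, Lemma B.1(3), (B.5) and (B.6) give
$$n^{-1}\sum_i(\varepsilon_i-e_{w,i})^2=\hat v+x^\top\Sigma^0x+\tilde o(|x|^2).$$
Compare the minimizer with the vertex of a candidate that attains $\rho_{\min}$. This gives $|\hat x|^2\le C\rho_{\min}$ w.o.p., and (C.1) applies.

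In part 3, $\mathbb EH_k(\varepsilon_i)=0$ for all $k\ge1$. Lemma B.2 and (B.6) give $\mathcal L(w)=-\frac12x^\top\Sigma^1x+\tilde o(|x|^2)$. The same comparison finishes the proof. ∎

### C.2. Proof of Theorem 3.3

In (B.8), the term with $a+2b=1$ vanishes. By (B.4), the terms with $a+2b\ge3$ are $O_\prec(\rho_g^{3/2}+\sqrt{\rho_g/n})=\tilde o(\rho_g)$. The remaining terms sum to
$$\frac1{2nv_n^2}\sum_i\{t(s_i)-v_n\}(e_{g,i}^2+\Delta_{g,i}).$$
Write $\Delta_{g,i}=(Q_g-v_n)+Q_g\ell_{g,i}$. The first part does not depend on $i$, so it cancels exactly. Lemmas A.2 and B.1 then give, for every candidate,
$$\bar u_g=\frac{\rho_g}2\int(t-1)(C_{gg}+L_g)p+\tilde o(\rho_g).\tag{C.3}$$
This formula does not use Assumption 3.2.

Under that assumption, $\rho_g=n^{-\gamma}$ for $g\in\mathcal R$, while $\rho_g/\rho_1$ is a negative power of $n$ for $g\notin\mathcal R$. By (B.9), $C_{11}(s_0)>C_{gg}(s_0)$ for the other $g\in\mathcal R$. So candidate 1 is eventually the worst. Combining (B.7), (B.9) and (C.3), we obtain, uniformly in $w$,
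$$\frac{2\mathcal L(w)}{\rho_1}=A\sum_{g\in\mathcal R}w_g\|M_g\|^2-B\Big\|\sum_{g\in\mathcal R}w_gM_g\Big\|^2+\tilde o(1).$$

There is a candidate outside $\mathcal R$, so $(w_g)_{g\in\mathcal R}$ ranges over the compact set $\{c\ge0:\sum c_g\le1\}$. By Lemma B.3, the limit function has a unique maximizer there. Hence $\hat w_1=w_*+\tilde o(1)$, and $\hat w_g=\tilde o(1)$ for the other $g\in\mathcal R$. Apply (C.2) with $r_n=\sqrt{\rho_1}$.

If $p\equiv1$, then $A=\int t^2-1=\int(t-1)^2$ and $B=\int t^2$. This gives the last statement. ∎

### C.3. Proof of Proposition 3.4

By (B.5), it suffices to show that $|\hat x|^2\ge cn^{-\gamma}$ w.o.p. If $\nu_0\le\underline\nu$, this holds because $\rho_{\min}\ge n^{-\gamma}$. Otherwise $\rho_1=n^{-\gamma}$, and (C.3) and (B.9) give $\bar u_1=\{a+\tilde o(1)\}\rho_1$ with $a=A\|M_1\|^2/2>0$.

Suppose that $|\hat x|\le\epsilon\sqrt{\rho_1}$, where $\epsilon<1/G$ is fixed. Some $g$ has $\hat w_g\ge1/G$, and then $\rho_g<\rho_1$. Both are powers of $n$, so $\rho_g=o(\rho_1)$, and (C.3) gives $\bar u_g=\tilde o(\rho_1)$. Move weight $\epsilon$ from $g$ to candidate 1. The new vector has $|x|\le2\epsilon\sqrt{\rho_1}$. By (B.7), the score increases by at least
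$$\{a\epsilon-C\epsilon^2+\tilde o(1)\}\rho_1 .$$
For small $\epsilon$ this is positive w.o.p., which contradicts the optimality of $\hat w$. ∎

### C.4. Proof of Theorem 3.5

Let $\Psi(m,v)=\mathbb E\psi(X)$ for $X\sim N(m,v)$, and let primes denote derivatives in $m$. Then $\Psi\le C(1+m^2+v)$ and
$$\Psi''(m,v)=2\,\partial_v\Psi(m,v)=\int e^{-vr^2/2}\cos(rm)\,\Lambda(dr).$$
This function and each of its derivatives are bounded on $v\ge1/4$.

A Student variable with $k$ degrees of freedom is a Gaussian variable whose variance is multiplied by $W=k/\chi^2_k$. Both $\mathbb E(W-1)$ and $\mathbb E(W-1)^2$ are $O(1/k)$, and $\mathbb P(W<1/2)$ is exponentially small. By Taylor's theorem and (B.3), the $i$th term of (2.1) equals
$$\sum_gw_g\Psi(\varepsilon_i-e_{g,i},v_n+\Delta_{g,i})-\frac12\sum_{g,g'}w_gw_{g'}\Psi(e_{g,i}-e_{g',i},2v_n+\Delta_{g,i}+\Delta_{g',i})+O_\prec(n^{-1}).$$

Expand the two parts about $(\varepsilon_i,v_n)$ and $(0,2v_n)$. By (B.4), the remainder is $O_\prec(\rho_1^{3/2}+\sqrt{\rho_1/n})=\tilde o(\rho_1)$. The difference $\Delta_{g,i}-\Delta_{g,i}^\circ$ does not depend on $g$. Up to terms free of $w$ and an error $\tilde o(\rho_1)$, the average score is therefore
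$$-\frac1n\sum_i\Psi'(\varepsilon_i,v_n)e_{w,i}+\sum_g\frac{w_g}{2n}\sum_i\{\Psi''(\varepsilon_i,v_n)-\Theta(2v_n)\}(e_{g,i}^2+\Delta^\circ_{g,i})+\frac{\Theta(2v_n)}{2n}\sum_ie_{w,i}^2 .$$

Since $\Psi'$ is odd, Lemma B.1(3) shows that the first term is $\tilde o(\rho_1)$. So are the terms containing $\Delta^\circ$, by (B.4) and (B.10). Moreover, $\mathbb E\Psi''(\varepsilon_i,v_n)=\Theta\{v_n+t(s_i)\}$. By Lemma B.1(1) and (B.9), the display multiplied by $-2/\rho_1$ equals
$$\Big\{\Theta(2)-\int t\,\Theta(1+t)\Big\}\sum_{g\in\mathcal R}w_g\|M_g\|^2-\Theta(2)\Big\|\sum_{g\in\mathcal R}w_gM_g\Big\|^2+\tilde o(1).$$
Lemma B.3 and (C.2) give both limits.

For the CRPS, $\Theta(v)\propto v^{-1/2}$. The function $t/\sqrt{1+t}$ is strictly concave, so Jensen's inequality gives $w_\Lambda>0$ for nonconstant $t$.

For a general $\Lambda$ not concentrated at zero, $\Theta$ is strictly decreasing. Choose a continuous $t>0$ with $\int t=1$ and $\int t\,1\{t<2\}\le\epsilon$. Then $\int t\,\Theta(1+t)\le\Theta(3)+\epsilon\,\Theta(1)$, which is less than $\Theta(2)$ for small $\epsilon$. ∎

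### C.5. Proof of Theorem 3.6

Here $v_n=1$, and $\sum_k\mathbb EH_k(\xi)r^k/k!=\mathbb Ee^{r\xi-r^2/2}$ as formal power series. Hence $\mathbb EH_k(\xi)=0$ for $1\le k<2j$, and $\mathbb EH_{2j}(\xi)=\kappa$.

Only terms with $a+2b\ge2j$ survive in (B.8). They have $a+b\ge2$, so replacing $\Delta$ by $\Delta^\circ$ in them costs $O_\prec(\sqrt{\rho_g/n})$. By (B.4), $\bar u_g\prec\rho_g^j+\sqrt{\rho_g/n}$ for every $g$.

Let $g\in\mathcal R$. After this replacement, the terms with $a+2b>2j$ are $O_\prec(\rho_1^{j+1/2})$. Those with $a+2b=2j$ and $b\ge1$ are $\tilde o(\rho_1^j)$, by Cauchy–Schwarz, Lemma B.1(1) and (B.10). For the remaining term, Lemmas A.2 and B.1(1) give
$$n^{-1}\sum_ie_{g,i}^{2j}=\rho_1^j\{(2j-1)!!\,\|M_g\|^{2j}+\tilde o(1)\}.$$
Note that $\kappa\,(2j-1)!!/(2j)!=\kappa'$. With $r_n=\rho_1^{j-1/2}$, equations (B.6) and (B.7) now yield
$$\mathcal L(w)=r_n^2\,\Phi(x/r_n)+\tilde o(r_n|x|+|x|^2),\qquad\Phi(c)=\kappa'\sum_{g\in\mathcal R}c_g\|M_g\|^{2j}-\tfrac12c^\top\Sigma^1c .$$
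Compare the maximizer with the vertex of a best candidate and use (B.5). This gives $|\hat x|\le C(r_n+\sqrt{\rho_{\min}})$ w.o.p., and (C.1) proves the first claim.

Now suppose that $\rho_{\min}=o(r_n^2)$. The matrix $\Sigma^1$ has no entries linking $\mathcal R$ to its complement. By (B.5), (B.9) and Lemma B.3, the unique maximizer of $\Phi$ over $c\ge0$ is
$$c^*=(\kappa'\|M_1\|^{2j-2},0,\dots,0).$$
This point is asymptotically feasible: put weight $c_1^*\rho_1^{j-1}$ on candidate 1 and the rest on a best candidate. Since $\hat x/r_n$ is bounded w.o.p., it follows that $\hat x/r_n=c^*+\tilde o(1)$. Finally, $E_n^1\sim\rho_1\|M_1\|^2$. This gives the limit of $\hat w_1/(E_n^1)^{j-1}$, and (C.2) gives the limit of $E_n(\hat w)/(E_n^1)^{2j-1}$. ∎
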